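\documentclass[aps,pre,onecolumn]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\T}{\top}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\Dw}{\Delta^{\mathrm w}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{Gaussian Universality of the Optimal Generalization Error with Structured Mixture Inputs: A Sharp Threshold in Effective Width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Gaussian theories of learning predict an error floor fixed by the first two moments of the data. We ask how large a network must be to go below this floor in the \textit{hidden manifold model}, when its weights are arbitrary. Size is measured by an effective width $K$, defined through the input gradients. Let the $D$-dimensional latent vector be a centered Gaussian mixture with well-conditioned components of asymptotically equal trace, and let the generator be a random sigmoidal layer of proportional size. We prove that the floor is the optimal error for all Lipschitz teachers with finitely many random directions if and only if $K+\Lambda_K=o(D)$. Here $\Lambda_K$ is the variance carried by the $K$ leading modes in which the component covariances differ. For well-conditioned mixtures with bounded means and independent blocks of size $m$, and any odd Lipschitz generator with input noise, no network of any depth with $o(D/m)$ first-layer units improves asymptotically on the floor. The order $D/m$ is optimal. These error bounds hold for all weights at once, and hence throughout any training procedure.
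\end{abstract}
\maketitle

\section{Introduction}

Statistical physics describes learning in high dimensions through a small number of order parameters. For two-layer networks trained by stochastic gradient descent (SGD) on Gaussian inputs, these parameters obey closed ordinary differential equations (ODEs)~\cite{saad}. The \textit{hidden manifold model}~\cite{goldt20} carries this description over to inputs that are nonlinear images of a latent vector. It does so through the \textit{Gaussian equivalence property}, according to which the preactivations are jointly Gaussian although the inputs are not.

Bae and Jeong~\cite{bae} replaced the Gaussian latent vector by a Gaussian mixture with independent blocks of size $m$. After standardization, their simulations with two hidden units follow the Gaussian ODEs while $m$ is small compared with the latent dimension $D$. They support this with Berry--Esseen bounds in $m/D$ for fixed weights. They also ask how far the equivalence extends once higher cumulants matter, and whether it survives a teacher that is correlated with the data.

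Rigorous equivalence theorems cover fixed delocalized weights~\cite{goldt22}, empirical risk minimization~\cite{hulu,montanari,dandi}, block-dependent linear models~\cite{lahiry}, and SGD on mixtures of product measures for up to order $D\log D$ steps~\cite{gheissari}. Failures are known in other regimes~\cite{pesce,wen}. All of these results concern a bounded number of trained directions. Experiments, on the other hand, show that wide networks trained for long enough do use higher cumulants~\cite{refinetti,szekely,ure}.

We locate the boundary between these regimes for the best achievable error. Since the weights are arbitrary, the student's preactivations need not be Gaussian. We show instead that the part of the teacher's preactivation missed by linear regression acts on every sufficiently narrow student as independent Gaussian noise. The closest probabilistic antecedents are theorems on random projections~\cite{diaconis,hall,leeb,reeves}. Here the student's directions are chosen after the teacher is known, and their number may be almost extensive.

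The main results are the following.
\begin{itemize}
\item For mixtures of Lipschitz images of Gaussian vectors, under nondegeneracy conditions, we bound the gain from non-Gaussianity uniformly over students (Theorem~\ref{thm:general}). The bound also covers teachers whose law has relative entropy $o(D)$ with respect to random weights.
\item For well-conditioned block mixtures with bounded means and noisy odd Lipschitz generators, $o(D/m)$ first-layer units gain nothing asymptotically. In an example, $D/m$ units gain a constant (Theorem~\ref{thm:block}).
\item For a random sigmoidal generator and well-conditioned centered mixtures of asymptotically equal trace, we give a necessary and sufficient condition for universality at effective width $K$. For the same generator with dimension-wise mixtures and a linear teacher, the gain has exact order $(K/D)\log(eD/K)$ (Theorem~\ref{thm:criterion}).
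\end{itemize}

Section~\ref{Background} defines the Gaussian floor, and Section~\ref{Method} the students and input distributions. Section~\ref{Results} states the theorems. Section~\ref{Derivation} proves the general bound and Section~\ref{Breakdown} proves the criterion. Section~\ref{Discussion} covers consequences and limitations. The appendices treat block mixtures and the random generator.

\section{Background}\label{Background}

\subsection{Hidden Manifold Model}

The latent vector $C\in\R^D$ is standardized: $\E C_r=0$ and $\Var(C_r)=1$. The student receives an input $X\in\R^N$. In Refs.~\cite{goldt20,bae}, $X=f(F^\T C/\sqrt D)$ for a feature matrix $F$. The label is
\begin{equation}
y=\widetilde\phi(\nu),\qquad \nu=\Theta C\in\R^M .
\end{equation}
Here $M$ is fixed and the rows $\theta_a$ of $\Theta$ are independent $\mathcal N(0,I/D)$ vectors. The function $\widetilde\phi$ is $L$-Lipschitz with $|\widetilde\phi(0)|\le L$, which includes two-layer ReLU teachers. The \textit{linear teacher} is $M=1$, $y=\nu$. A student $\phi$ has generalization error $\epsilon_g(\phi)=\frac12\E(y-\phi(X))^2$.

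Expectations and the $L^2$ norm $\|\cdot\|_2$ refer to the data at fixed $\Theta$ and $F$, unless a subscript says otherwise. We write $\|\cdot\|$ for the operator norm, and $\|\cdot\|_\HS$, $\langle\cdot,\cdot\rangle$ for the Hilbert--Schmidt norm and inner product. The letters $Z,Z'$ denote independent standard Gaussian vectors. The symbols $\lesssim$, $\asymp$, $c$ hide constants that depend only on the fixed parameters $L,M,R,\sigma,f$ and, for the random generator, on bounds for $N/D$.

\subsection{The Gaussian Error Floor}

Regress the latent vector linearly on the input:
\begin{equation}
\Omega=\Cov(X),\quad A=\Cov(C,X)\Omega^{-1},\quad \rho=C-A(X-\E X),\quad \chi=\frac{\E|\rho|^2}{D}.
\end{equation}
Then $\nu=S+\xi$, where $S=\Theta A(X-\E X)$ is linear in the input and $\xi=\Theta\rho$ is uncorrelated with it. Set
\begin{equation}
\overline\phi(s)=\E\,\widetilde\phi(s+\sqrt\chi Z),\qquad \overline y=\overline\phi(S),\qquad
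\epsilon_{\rm G}=\tfrac12\E\Big[\widetilde\phi\big(\sqrt{1-\chi}Z+\sqrt\chi Z'\big)-\overline\phi\big(\sqrt{1-\chi}Z\big)\Big]^2 .
\end{equation}
If $(C,X)$ were jointly Gaussian, $\xi$ would be independent of $X$. The predictor $\overline y$ would then be asymptotically Bayes optimal, with error $\epsilon_{\rm G}$. We call $\epsilon_{\rm G}$ the \textit{Gaussian floor}. The true Bayes error can be much smaller, and it is zero whenever $X$ determines $C$.

\section{Method}\label{Method}

\subsection{Width and Effective Width}

A student has \textit{width} $K$ if it is a measurable function of $WX$ for some $W\in\R^{K\times N}$. Neither $W$ nor the later layers are restricted.

To include networks with many small units, we use a second notion. For $\phi\in C^1$ with polynomially bounded gradient, put
\begin{equation}
\mathcal V(\phi)=\tr\big[(\E\,\nabla\phi\nabla\phi^\T)^{1/2}\big],\qquad
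\|\phi\|_{(K)}=\|\phi\|_2+\|\nabla\phi\|_2+\frac{\mathcal V(\phi)}{\sqrt K}.
\end{equation}
The quantity $\mathcal V$ is a mixed variation in the sense of Ref.~\cite{parkinson}. It is the nuclear norm of the map $w\mapsto w\cdot\nabla\phi\in L^2$, so it is subadditive. A part of the gradient that stays in a fixed $k$-dimensional subspace contributes at most $\sqrt k$ times its $L^2$ norm.

Students have \textit{effective width} $K$ if $\|\phi\|_{(K)}=\mathcal O(1)$. For outputs bounded in $L^2$, this includes $\mathcal O(1)$-Lipschitz networks of width $K$. It also includes networks of any width whose first layer has $\|W\|=\mathcal O(1)$ and $\|W\|_\HS^2\le K$, and whose remaining layers form an $\mathcal O(1)$-Lipschitz map. Lower bounds on the error extend to nonsmooth networks of these types by mollification.

The signal that Gaussian theory misses is measured by
\begin{equation}
\Delta_K=\sup_{\|\phi\|_{(K)}\le1}\E[(y-\overline y)\phi],\qquad
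\Dw_K=\sup_{\phi\text{ of width }K,\ \|\phi\|_2\le1}\E[(y-\overline y)\phi].
\end{equation}
These quantities control the error through the identity
\begin{equation}\label{eq:pyth}
\epsilon_g(\phi)=\epsilon_g(\overline y)+\tfrac12\|\phi-\overline y\|_2^2-\E[(y-\overline y)(\phi-\overline y)].
\end{equation}
Since $\overline y$ has width $M$, no student of width $K$ improves on it by more than $(\Dw_{K+M})^2/2$. Students of width $K+M$ come arbitrarily close to an improvement of $(\Dw_K)^2/2$. Similarly $\|\overline y\|_{(K)}\lesssim1+\|\Theta\|$, so effective width $K$ gives a nonvanishing improvement exactly when $\Delta_K$ does not vanish.

\subsection{General Mixture Setting}

\begin{assumption}\label{ass}
The vector $x=(C,X)$ is square integrable and can be written as $\Psi_\kappa(Z)$, where the random label $\kappa$ is independent of $Z$ and every $\Psi_\kappa$ is $L$-Lipschitz. Moreover $\Cov(C)\preceq L^2I$, and
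\begin{equation}\label{eq:nondeg}
\Var(w\cdot X-u\cdot C)\ge|w|^2/L^2\qquad\text{for all }w,u .
\end{equation}
\end{assumption}

The inputs are \textit{noisy} if $X=X_0+\sigma Z'$ with $\sigma>0$ fixed, where $(C,X_0)$ has such a representation and $Z'$ is independent of it. Condition~\eqref{eq:nondeg} is then automatic for $L\ge1/\sigma$.

For a random matrix $\sE$, let $\Lambda_K(\sE)$ be the sum of the $K$ largest eigenvalues of the operator $B\mapsto\E[\langle B,\sE\rangle\sE]$. Equivalently,
\begin{equation}\label{eq:Lambda}
\Lambda_K(\sE)=\sup_{(B_j)}\sum_{j\le K}\E\langle B_j,\sE\rangle^2=\sup_{(h_j)}\sum_{j\le K}\|\E[h_j\sE]\|_\HS^2 ,
\end{equation}
where the $B_j$ are orthonormal matrices and the $h_j$ are orthonormal random variables. Hence $\Lambda_K^{1/2}$ is a seminorm, $\Lambda_K(\sE)\le\E\|\sE\|_\HS^2$, and $\Lambda_K(P\sE P')\le\|P\|^2\|P'\|^2\Lambda_K(\sE)$. With $\mu_\kappa=\E[x|\kappa]-\E x$ and $\Sigma_\kappa=\Cov(x|\kappa)$, define
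\begin{equation}
\eta_K=\frac{K+\Lambda_K(\Sigma_\kappa-\E\Sigma_\kappa)+\E|\mu_\kappa|^2}{D}.
\end{equation}
Finally, let $\psi(t)=t\log(e/t)$ for $t\le1$ and $\psi(t)=1$ for $t>1$.

\subsection{Gaussian Mixture Settings}

We consider two families of standardized latent distributions. The number and weights of the components are arbitrary in both.

\textit{Block mixtures.} The vector $C$ has independent blocks with sizes in $[m/R,m]$. Each block is a Gaussian mixture whose component means have norm at most $R$ and whose component covariances have spectrum in $[1/R,R]$. The case $m=1$ is the dimension-wise setting.

\textit{Centered mixtures.} Given $\kappa$, $C\sim\mathcal N(0,\Gamma_\kappa)$. The spectrum of $\Gamma_\kappa$ lies in $[1/R,R]$, and $\tr\,\Gamma_\kappa/D\to1$ in probability. No independence between coordinates is assumed.

The \textit{random sigmoidal generator} is
\begin{equation}\label{eq:layer}
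X=f(U)+\sigma Z',\qquad U=\hat F^\T C,\qquad \hat F=F/\sqrt D,
\end{equation}
where $F\in\R^{D\times N}$ has independent $\mathcal N(0,1)$ entries and $N\asymp D$. The function $f$ is odd, bounded, Lipschitz and strictly increasing, for instance $\tanh$. Here $\sigma=0$ is allowed.

\section{Results}\label{Results}

\subsection{General Mixture Results}

\begin{theorem}\label{thm:general}
Under Assumption~\ref{ass}, for all $K,H\ge1$ there is a set of teacher weights of probability at least $1-e^{-H}$ on which
\begin{equation}\label{eq:main}
\Delta_K^2\lesssim\psi(\eta_K)+H/D .
\end{equation}
If the inputs are noisy, $(\Dw_K)^2$ obeys the same bound. If $\eta_K+H/D\to0$, then $\epsilon_g(\overline y)-\epsilon_{\rm G}\to0$ uniformly on these sets.
\end{theorem}

The generator may be deep and trained, and $N$ is arbitrary. When $\eta_K\to0$, Eq.~\eqref{eq:pyth} gives
\begin{equation}
\epsilon_g(\phi)=\epsilon_{\rm G}+\tfrac12\|\phi-\overline y\|_2^2+o(1)
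\end{equation}
with high probability, uniformly over students of effective width $K$. Up to an additive constant, their whole loss landscape is that of a smoothed teacher acting directly on the inputs.

\subsection{Block-dependent Gaussian Mixture Results}

\begin{theorem}\label{thm:block}
Let $C$ be a block mixture and $X=\mathcal G(C)+\sigma Z'$, where $\mathcal G$ is $L$-Lipschitz and $\sigma>0$.
\begin{enumerate}
\item[(i)] If $m$ is bounded, Assumption~\ref{ass} holds with a constant label, so that $\eta_K=K/D$. The constants depend on the bound for $m$.
\item[(ii)] If $\mathcal G$ is odd and $Km\le D$, Assumption~\ref{ass} holds with $\eta_K\lesssim\sqrt{Km/D}+1/m$. The constants do not depend on $m$.
\item[(iii)] If $\mathcal G$ is odd, $K\ge M$ and $Km/D\to0$, then $\inf\{\epsilon_g(\phi):\phi\text{ of width }K\}-\epsilon_{\rm G}\to0$ in probability.
\item[(iv)] For every $m$ dividing $D$ there is a block mixture with $R=2$ and $\Cov(C)=I$ such that, for $\mathcal G=\mathrm{id}$ and the linear teacher, $\E_\Theta(\Dw_K)^2\gtrsim Km/D$ for all $K\le D/m$.
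\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:block}. For networks of growing width, the ratio $m/D$ of Ref.~\cite{bae} is thus replaced by $Km/D$.

\subsection{A Necessary and Sufficient Condition}

\begin{theorem}\label{thm:criterion}
Let $X$ be given by Eq.~\eqref{eq:layer} and let $1\le K\le D$. Suppose that $C$ is either a centered mixture, in which case $\Lambda_K^C:=\Lambda_K(\Gamma_\kappa-\E\Gamma_\kappa)$, or a block mixture with bounded $m$, in which case $\Lambda^C_K:=0$. As $D\to\infty$, the following are equivalent.
\begin{enumerate}
\item[(a)] $K+\Lambda_K^C=o(D)$.
\item[(b)] For every teacher function $\widetilde\phi$ and every sufficiently large constant $\beta$,
\[
\inf\{\epsilon_g(\phi):\|\phi\|_{(K)}\le\beta\}-\epsilon_{\rm G}\to0\quad\text{in probability over }(F,\Theta).
\]
\item[(c)] Statement (b) holds for the linear teacher.
\end{enumerate}
For block mixtures with bounded $m$ and the linear teacher, with probability tending to one over $F$,
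\begin{equation}\label{eq:rate}
\E_\Theta\Delta_K^2\asymp\frac KD\log\frac{eD}K\qquad\text{for all }1\le K\le D,
\end{equation}
with constants depending on the bound for $m$. If $\sigma>0$, the same holds for $\Dw_K$.
\end{theorem}

Three examples with centered mixtures show how the threshold depends on the data.
\begin{itemize}
\item Take independent blocks of size $m=o(D)$ with boundedly many components each. Suppose each block covariance fluctuates with mean squared Hilbert--Schmidt norm of order $m$. The operator defining $\Lambda^C_K$ is a direct sum over blocks, so $\Lambda^C_K\asymp\min(Km,D)$. The threshold is $K\asymp D/m$.
\item If the component covariances within each block differ only by matrices of bounded rank, then $\Lambda^C_K\lesssim K$. The threshold is $K\asymp D$, however large the blocks are.
\item Let $\Gamma_\kappa=I\pm\frac12\mathrm{diag}(e_j)$, with the sign and $j$ uniform, where $e_1,\dots,e_q$ are orthogonal balanced sign vectors. Then $\Lambda^C_K=D\min(K,q)/(4q)$ and the threshold is $K\asymp q$. For $q=1$, universality fails at bounded effective width although $C$ is exactly white.
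\end{itemize}

\section{Universality below the Threshold}\label{Derivation}

The proof of Theorem~\ref{thm:general} has three steps. We first construct an integration by parts formula within each mixture component. We then show that its error, applied to a random teacher, has little weight in any $K$-dimensional subspace. Finally we apply the formula to the residual $y-\overline y$. The standard concentration inequalities we use can be found in Ref.~\cite{blm}.

\subsection{Stein Kernel of a Lipschitz Map}

The kernel below is the usual one of the Malliavin--Stein method~\cite{chatterjee,nourdin}. Its boundedness for Lipschitz maps was exploited in Ref.~\cite{mikulincer}. We also need a variance bound that uses no second derivative of the map. Test functions $G$ are $C^1$ with polynomially bounded gradient.

\begin{lemma}\label{lem:kernel}
Let $Y=\Psi(Z)$ be centered, with $\Psi$ $L$-Lipschitz. There is a matrix $\tau=\tau(Z)$ with $\|\tau\|\le L^2$ such that, for all $G$ and all matrices $B$,
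\[
\E[YG(Y)]=\E[\tau\nabla G(Y)],\qquad \E\tau=\Cov(Y),\qquad \Var\langle B,\tau\rangle\le18L^4\|B\|_\HS^2 .
\]
\end{lemma}

\begin{proof}
Let $J$ be the Jacobian of $\Psi$, and put
\[
\overline J(z)=\int_0^1\E J(tz+\sqrt{1-t^2}Z')\,dt,\qquad \tau=\overline JJ^\T .
\]
The Gaussian covariance identity reads $\E[Yg(Z)]=\E[\overline J\nabla g(Z)]$. With $g=G\circ\Psi$ it gives the first two claims.

Write $\delta V=z\cdot V-\mathrm{div}\,V$ for the Gaussian divergence, which satisfies $\E(\delta V)^2\le\E|V|^2+\E\|\nabla V\|_\HS^2$. The covariance identity says that the $i$-th row of $\overline J$ has divergence $Y_i$. For $V=\overline J^\T BY$, the product rule therefore gives
\begin{equation}\label{eq:div}
\langle B,\tau\rangle=Y^\T BY-\delta V .
\end{equation}
For a fixed vector $w$,
\[
\nabla(\overline J^\T w)(z)=\int_0^1\frac{t}{\sqrt{1-t^2}}\,\E\big[J(tz+\sqrt{1-t^2}Z')^\T w\,Z'^\T\big]dt .
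\]
By Bessel's inequality, the Hilbert--Schmidt norm of this matrix is at most $L|w|$. Hence $|V|\le L|BY|$ and $\|\nabla V\|_\HS\le L|BY|+L^2\|B\|_\HS$.

The Poincar\'e inequality gives $\Cov(Y)\preceq L^2I$, so $\E|BY|^2\le L^2\|B\|_\HS^2$ and $\E(\delta V)^2\le5L^4\|B\|_\HS^2$. It also gives
\begin{equation}\label{eq:quad}
\Var(Y^\T BY)\le L^2\,\E|(B+B^\T)Y|^2\le4L^4\|B\|_\HS^2 .
\end{equation}
Insert both bounds into Eq.~\eqref{eq:div} and use $(2+\sqrt5)^2<18$.
\end{proof}

\subsection{Uniformity over Student Directions}

\begin{lemma}\label{lem:nck}
Let $\sE$ be a random $D\times p$ matrix with $\|\sE\|\le1$. Let $n_K(\theta)=\sup_\Pi\|\Pi\sE^\T\theta\|_2$, where $\Pi$ ranges over deterministic orthogonal projections of rank at most $K$. For $\theta\sim\mathcal N(0,I/D)$,
\[
\E_\theta\,n_K(\theta)^2\lesssim\psi(\eta),\qquad \eta=(K+\Lambda_K(\sE))/D .
\]
\end{lemma}

\begin{proof}
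Since $n_K(\theta)\le|\theta|$, we may assume $\eta\le1$. Define finite-rank operators $T_i:\R^p\to L^2$ by $T_iw=(\sE w)_i$, and let $T_\theta=\sum_i\theta_iT_i$. Then $n_K(\theta)^2$ is the sum of the $K$ largest squared singular values of $T_\theta$.

The operator $\sum_iT_iT_i^*$ has quadratic form $h\mapsto\|\E[h\sE]\|_\HS^2$. Let $Q$ project onto its $K$ leading eigenfunctions. By Eq.~\eqref{eq:Lambda}, $\E_\theta\|QT_\theta\|_\HS^2=\Lambda_K(\sE)/D\le\eta$.

Put $T_i'=(I-Q)T_i$. Both $\sum T_i'T_i'^*$ and $\sum T_i'^*T_i'$ have trace at most $\E\|\sE\|_\HS^2\le D$. The first has norm at most $\Lambda_K(\sE)/K$, and the second is dominated by $\E\,\sE^\T\sE\preceq I$. So both norms are at most $\lambda=\eta D/K$.

The noncommutative Khintchine inequality~\cite{buchholz} states that, for integer $q\ge1$, the singular values $s_j$ of $\sum_i\theta_iT_i'$ satisfy
\[
\E_\theta\sum_js_j^{2q}\le\frac{(2q-1)!!}{D^q}\max\Big\{\tr\Big(\sum T_i'T_i'^*\Big)^q,\ \tr\Big(\sum T_i'^*T_i'\Big)^q\Big\}.
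\]
The right side is at most $(2q/D)^qD\lambda^{q-1}$. H\"older's and Jensen's inequalities give
\[
\E_\theta\sum_{j\le K}s_j^2\le K^{1-1/q}\Big(\E_\theta\sum_js_j^{2q}\Big)^{1/q}\le2q\,\eta^{1-1/q}.
\]
For $q=\lfloor\log(e/\eta)\rfloor$ this is at most $2e\,\psi(\eta)$. The triangle inequality combines the two parts of $T_\theta$.
\end{proof}

\begin{lemma}\label{lem:ibp}
Let $x=\Psi_\kappa(Z)$ be centered and square integrable, with $\mathcal O(1)$-Lipschitz maps $\Psi_\kappa$. Let $P$ have $D$ rows, with $\|P\|+\|\Cov(Px,x)\|\lesssim1$. Let $\tau$ be the kernel of Lemma~\ref{lem:kernel} for $x-\mu_\kappa$ given $\kappa$, and put $r=P\mu_\kappa$ and $\sE=P\tau-\Cov(Px,x)$. Then
\begin{equation}\label{eq:ibp}
\E[Px\,G(x)]=\Cov(Px,x)\,\E\nabla G+\E[rG+\sE\nabla G].
\end{equation}
With probability at least $1-e^{-H}$ over $\theta$,
\begin{equation}\label{eq:good}
\|\theta\cdot r\|_2+n_K(\theta)\lesssim\varepsilon:=\big(\psi(\eta_K)+H/D\big)^{1/2}.
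\end{equation}
\end{lemma}

\begin{proof}
Equation~\eqref{eq:ibp} is Lemma~\ref{lem:kernel}, averaged over $\kappa$. We have $\|\sE\|\lesssim1$ and
\[
\sE=P(\tau-\Sigma_\kappa)+P(\Sigma_\kappa-\E\Sigma_\kappa)-\E[r\mu_\kappa^\T].
\]
The first term has $\Lambda_K\lesssim K$ by Lemma~\ref{lem:kernel}. Since $\E rr^\T\preceq\Cov(Px)$ is bounded, the last term has squared Hilbert--Schmidt norm $\lesssim\E|\mu_\kappa|^2$. Thus $\Lambda_K(\sE)\lesssim D\eta_K$, and Lemma~\ref{lem:nck} bounds $\E_\theta n_K^2$. Also $\E_\theta\|\theta\cdot r\|_2^2=\E|r|^2/D\lesssim\min(\eta_K,1)$.

The left side of Eq.~\eqref{eq:good} is a seminorm in $\theta$ that is $\lesssim|\theta|$. Gaussian concentration completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:general}}

\textit{Preliminary bounds.} Center $X$. Condition~\eqref{eq:nondeg} gives
\begin{equation}\label{eq:A}
L^{-2}AA^\T\preceq\Cov(\rho)\preceq\Cov(C)\preceq L^2I .
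\end{equation}
Both $\Delta_K$ and $\Dw_K$ are at most $\|y-\overline y\|_2\lesssim1+\|\Theta\|$, and $\|\Theta\|^2\lesssim1+H/D$ with probability $1-e^{-H}$. We may therefore assume $H\le D$ and $\eta_K\le L^{-4}/2$. By Eq.~\eqref{eq:A},
\[
1-\chi=\frac{\E|AX|^2}{D}\le\frac{L^2\|A\|_\HS^2+\|A\|^2\E|\mu_\kappa|^2}{D}\le L^4\chi+\frac12,
\]
so $\chi\gtrsim1$.

Apply Lemma~\ref{lem:ibp} with $P=[I,-A]$. Then $Px=\rho$ and $\Cov(\rho,x)=[\Cov(\rho),0]$. We work on the event where Eq.~\eqref{eq:good} holds for every row $\theta_a$, and where
\begin{equation}\label{eq:event}
\|\Theta\|\lesssim1,\qquad\|\Theta\Cov(\rho)\Theta^\T-\chi I\|+\|\Theta\Cov(AX)\Theta^\T-(1-\chi)I\|\lesssim\varepsilon .
\end{equation}
The second bound is Bernstein's inequality for Gaussian quadratic forms. Increasing $H$ by a constant absorbs the finitely many union bounds.

\textit{Stein's equation.} Define
\[
u(s,\zeta)=\int_0^1\E\,\nabla\widetilde\phi\big(s+t\zeta+\sqrt{\chi(1-t^2)}\,Z\big)\,dt .
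\]
This function is $C^1$ with $|u|\le L$. Its derivatives are $\lesssim\int_0^1(\chi(1-t^2))^{-1/2}dt\lesssim1$. Integrating the Ornstein--Uhlenbeck semigroup in $\zeta$ gives $\widetilde\phi(s+\zeta)-\overline\phi(s)=\zeta\cdot u-\chi\,\mathrm{div}_\zeta u$. Hence
\begin{equation}\label{eq:stein}
y-\overline y=\xi\cdot u(S,\xi)-\chi\,\mathrm{div}_\zeta u(S,\xi).
\end{equation}

Let $\phi$ be a $C^1$ student. Use Eq.~\eqref{eq:ibp} with $G=u_a(S,\xi)\phi(X)$, take the inner product with $\theta_a$, and sum over $a$. Three of the resulting terms are easy to handle.
\begin{itemize}
\item The covariance term involves only the gradient in $C$, which is $\phi\,\Theta^\T\nabla_\zeta u_a$. By Eq.~\eqref{eq:event}, it equals $\chi\E[\phi\,\mathrm{div}_\zeta u]+\mathcal O(\varepsilon\|\phi\|_2)$.
\item The term containing $r$ is $\mathcal O(\varepsilon\|\phi\|_2)$.
\item The gradient of $u_a$ in $x$ is bounded and lies in a fixed subspace of dimension at most $2M$. Since $n_{2M}\le\sqrt{2M}\,n_K$, the term $\E[\phi\,\theta_a^\T\sE\nabla u_a]$ is $\mathcal O(\varepsilon\|\phi\|_2)$.
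\end{itemize}
Let $e_a\in\R^N$ be the part of $\sE^\T\theta_a$ in the coordinates of $X$. Together with Eq.~\eqref{eq:stein}, we obtain
\begin{equation}\label{eq:key}
\E[(y-\overline y)\phi]=\sum_{a=1}^M\E[u_a\,e_a\cdot\nabla\phi]+\mathcal O(\varepsilon\|\phi\|_2).
\end{equation}

\textit{Effective width.} Let $\Pi$ project onto the $K$ leading eigenvectors of $\E e_ae_a^\T$. By Eq.~\eqref{eq:good}, $\|\Pi e_a\|_2\lesssim\varepsilon$, so every remaining eigenvalue is $\lesssim\varepsilon^2/K$. Let $(w_j)$ be an orthonormal eigenbasis of $\E\nabla\phi\nabla\phi^\T$. Then
\[
\E|e_a\cdot\nabla\phi|\le\|\Pi e_a\|_2\|\nabla\phi\|_2+\sum_j\|w_j\cdot(I-\Pi)e_a\|_2\,\|w_j\cdot\nabla\phi\|_2
\lesssim\varepsilon\Big(\|\nabla\phi\|_2+\frac{\mathcal V(\phi)}{\sqrt K}\Big).
\]
This proves Eq.~\eqref{eq:main}.

\textit{Width.} For noisy inputs, the Jacobian of $x$ with respect to the noise $Z'$ is constant. Hence $\tau$ and $e_a$ do not depend on $Z'$. Let $\phi$ be a smooth compactly supported function of $WX$, and let $\Pi$ project onto the row space of $W$. Then $\nabla\phi=\Pi\nabla\phi$, and Gaussian integration by parts in $Z'$ gives
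\[
\E[u_a\,e_a\cdot\nabla\phi]=\sigma^{-1}\E\big[\phi\,(u_aZ'-\nabla_{Z'}u_a)\cdot\Pi e_a\big].
\]
By independence, $\|Z'\cdot\Pi e_a\|_2=\|\Pi e_a\|_2\lesssim\varepsilon$. Since $u_a$ and $\nabla_{Z'}u_a$ are bounded, the right side is $\mathcal O(\varepsilon\|\phi\|_2)$. Such $\phi$ are dense among square integrable functions of $WX$, so $\Dw_K\lesssim\varepsilon$.

\textit{Value of the floor.} The vector $(\rho,AX)$ is a bounded linear image of $x$, and its covariance is bounded and block diagonal. Apply Lemma~\ref{lem:ibp} to it with $P$ equal to each of the two coordinate projections, and add the corresponding bounds~\eqref{eq:good} to our event. For $G=e^{i(t\cdot\xi+t'\cdot S)}$, Eq.~\eqref{eq:ibp} shows that the characteristic function $\hat p$ of $(\xi,S)$ obeys
\[
\nabla\hat p(t,t')=-\big(\chi t,(1-\chi)t'\big)\,\hat p(t,t')+\mathcal O\big(\varepsilon(1+|t|+|t'|)\big).
\]
Suppose $\varepsilon\to0$, and pass to any subsequence on which $\chi$ converges. Integrating along rays shows that $(\xi,S)$ and $(\sqrt\chi Z',\sqrt{1-\chi}Z)$ have the same limit law. Their second moments have the same limit by Eq.~\eqref{eq:event}. The squared error is continuous in $(\xi,S,\chi)$ and grows at most quadratically, so $\epsilon_g(\overline y)-\epsilon_{\rm G}\to0$. \qed

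\section{Breakdown at the Threshold}\label{Breakdown}

We now prove Theorem~\ref{thm:criterion}. For bounded blocks we use the constant label of Lemma~\ref{lem:transport} and write $\Gamma_\kappa=\Cov(C)$. For centered mixtures, $x$ is symmetric given $\kappa$. In both cases $\mu_\kappa=0$. Put $\Gamma=\E\Gamma_\kappa$.

\subsection{Covariance Consistency}

Appendix~\ref{app:layer} constructs an event $\mathcal A$ for $F$, of probability tending to one, on which $\|\hat F\|\lesssim1$, $\|\hat F\|_\HS^2\gtrsim D$, and Assumption~\ref{ass} holds. We write $Y\simeq Y'$ if $\E_{F,\kappa}[\mathbf 1_{\mathcal A}\|Y-Y'\|_\HS^2]=o(D)$. The next lemma is a Hilbert--Schmidt version of the familiar linearization of random kernel matrices~\cite{elkaroui,goldt20}. It is proved in the same appendix.

\begin{lemma}\label{lem:lin}
For odd Lipschitz functions $k,l$, with $b_k=\E[Zk(Z)]$,
\[
\Cov(C,k(U)|\kappa)\simeq b_k\Gamma_\kappa\hat F,\qquad
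\Cov(l(U),k(U)|\kappa)\simeq b_lb_k\hat F^\T\Gamma_\kappa\hat F+\big(\E[l(Z)k(Z)]-b_lb_k\big)I .
\]
For bounded continuous $p$, $\mathrm{diag}(\E[p(U_i)|\kappa])\simeq\E[p(Z)]\,I$.
\end{lemma}

Write $b=b_f>0$. The lemma gives $\Sigma_\kappa-\E\Sigma_\kappa\simeq[I,b\hat F]^\T(\Gamma_\kappa-\Gamma)[I,b\hat F]$. Under (a), therefore, $\eta_K\to0$ in probability. Theorem~\ref{thm:general} with $H=\sqrt D$ and Eq.~\eqref{eq:pyth} then give (b), which contains (c).

For the converse take the linear teacher, so that $y-\overline y=\xi=\theta\cdot\rho$. We construct two students. One uses the nonlinearity of single input coordinates, and the other estimates the covariance of the mixture component from the input.

\subsection{A Student that Reads Single Coordinates}

Let $X_*=f(Z)+\sigma Z'$ be scalar. We first check that $\E[Z|X_*]$ is not a multiple of $X_*$. Any such multiple would be positive, because $b>0$. If $\sigma=0$, then $\E[Z|X_*]=Z$ is unbounded while $X_*$ is bounded. If $\sigma>0$, tilt the joint law by $e^{tX_*}$ and let $t\to\infty$. The mean of $X_*$ becomes $\sigma^2t+\mathcal O(1)$. The tilted law of $Z$ has relative entropy $\mathcal O(t)$, so its mean is $\mathcal O(\sqrt t)$. This excludes proportionality.

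Both $\E[Z|X_*]$ and $X_*$ are odd functions of $X_*$. By density, there is a smooth, odd, compactly supported $h$ with
\[
\E[Zh(X_*)]=0,\qquad\E[X_*h(X_*)]=1 .
\]
Let $k(u)=\E h(f(u)+\sigma Z')$, so that $b_k=0$. Applying $h$ coordinatewise, we have
\[
\Cov(X,h(X))=\Cov(f(U),k(U))+\sigma^2\mathrm{diag}(\E h'(X_i)).
\]
Lemma~\ref{lem:lin} now gives $\Cov(C,h(X))\simeq0$ and $\Cov(X,h(X))\simeq I$. Hence
\[
\Xi:=\Cov(\rho,h(X))\simeq-A .
\]
Also $A\Omega\simeq b\Gamma\hat F$, with $\|\Omega\|\lesssim1$ and $\Gamma\succeq I/R$. With probability tending to one over $F$, we therefore have $\|\Xi\|_\HS^2\gtrsim D$. The Poincar\'e inequality gives $\|\Cov(h(X))\|\lesssim1$, and so $\|\Xi\|\lesssim1$.

Let $z=\Xi^\T\theta$, let $\mathcal I$ index its $\min(K,N)$ entries of largest modulus, and set
\[
\phi=\sum_{i\in\mathcal I}z_i\big(h(X_i)-\E h(X_i)\big).
\]
This student has width $K$. It satisfies $\|\phi\|_{(K)}\lesssim|z_{\mathcal I}|$ and $\E[\xi\phi]=|z_{\mathcal I}|^2$. Thus both $\Delta_K$ and $\Dw_K$ are $\gtrsim|z_{\mathcal I}|$.

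The bounds on $\Xi$ give $n\asymp D$ entries of $z$ with variance $\asymp1/D$. Their correlation matrix has bounded norm. Put $K'=\min(K,n)$ and choose $t$ with $P(|Z|>t)=K'/(2n)$, so that $t^2\asymp\log(eD/K)$. Let $\mathsf n$ count the entries, among these $n$, whose modulus exceeds $t$ standard deviations. Then $\E_\theta\mathsf n=K'/2$.

Entrywise powers of a correlation matrix do not increase its norm. The Hermite expansion therefore gives $\Var_\theta(\mathsf n)\lesssim\E_\theta\mathsf n$. By the Paley--Zygmund inequality, $\mathsf n\ge K'/4$ with probability $\gtrsim1$. Consequently
\begin{equation}\label{eq:lower1}
\E_\theta\min(\Delta_K,\Dw_K)^2\gtrsim K't^2/D\asymp\psi(K/D).
\end{equation}
For bounded blocks $\eta_K=K/D$, and integrating the tail bound~\eqref{eq:main} gives the matching upper bound. This proves Eq.~\eqref{eq:rate}.

\subsection{A Student that Estimates the Component Covariance}

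Let $C$ be a centered mixture and work on $\mathcal A$. Put $\Omega_\kappa=\Cov(X|\kappa)$. The matrix $\Cov(\rho,X|\kappa)$ has mean zero, so Lemma~\ref{lem:lin} gives
\begin{gather*}
\Omega_\kappa-\Omega\simeq b^2\hat F^\T(\Gamma_\kappa-\Gamma)\hat F,\qquad
\Cov(\rho,X|\kappa)\simeq b(I-bA\hat F^\T)(\Gamma_\kappa-\Gamma)\hat F,\\
\Cov(\rho)\simeq(I-bA\hat F^\T)\Gamma .
\end{gather*}
By Eq.~\eqref{eq:A}, $\Cov(\rho)\succeq cA\Omega A^\T=c(\Gamma-\Cov(\rho))$, so $\Cov(\rho)^{-1}$ is bounded. The matrix $\sT=b\hat F^\T\Gamma\Cov(\rho)^{-1}$ is then bounded and satisfies
\begin{equation}\label{eq:visible}
\sT\,\Cov(\rho,X|\kappa)\simeq\Omega_\kappa-\Omega .
\end{equation}

Among the $K$ leading modes of $\Omega_\kappa-\Omega$, keep those with eigenvalue $\lambda_j\ge1$. Denote the corresponding orthonormal symmetric matrices by $B_j$. Then
\begin{equation}\label{eq:modes}
\Lambda':=\sum_j\lambda_j\ge\Lambda_K(\Omega_\kappa-\Omega)-K,\qquad
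\sum_jB_j^2\preceq\sum_j\lambda_jB_j^2\preceq\E(\Omega_\kappa-\Omega)^2\preceq cI .
\end{equation}
Taking traces shows that $\Lambda'\lesssim D$. Define
\[
q_j=X^\T B_jX-\langle B_j,\Omega\rangle,\qquad V(X)=\sum_jq_jB_jX,\qquad\phi_\theta=(\sT\theta)\cdot V(X).
\]

\textit{Effective width of $\phi_\theta$.} We have $\nabla V=J_1+J_2$, where
\[
J_1=\sum_jq_jB_j,\qquad J_2=2\sum_jB_jXX^\T B_j .
\]
Equation~\eqref{eq:quad}, applied given $\kappa$, yields $\E\|J_1\|_\HS^2\le\Lambda'+cK\lesssim D$. Next, $\|J_2\|_\HS^2=4\sum_{i,j}(X^\T B_iB_jX)^2$. The conditional means of these quadratic forms make up the Gram matrix of the $B_j\Omega_\kappa^{1/2}$, which has bounded norm and size at most $K$. By Eqs.~\eqref{eq:quad} and~\eqref{eq:modes}, their conditional variances sum to $\lesssim\tr(\sum_jB_j^2)^2\lesssim K$. Hence $\E\|J_2\|_\HS^2\lesssim K$.

Since $V$ is odd, $\E[V|\kappa]=0$, and the Poincar\'e inequality gives $\E|V|^2\lesssim D$. The vector $J_1\sT\theta$ stays in the span of the at most $K$ vectors $B_j\sT\theta$. Therefore
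\[
\E_\theta\mathcal V(\phi_\theta)^2\lesssim\frac KD\E\|J_1\|_\HS^2+\frac ND\E\|J_2\|_\HS^2\lesssim K,
\qquad\text{and}\qquad\E_\theta\|\phi_\theta\|_{(K)}^2\lesssim1 .
\]

\textit{Correlation with the residual.} Averaging over $\theta$ gives
\[
D\,\E_\theta\E[\xi\phi_\theta]=\sum_j\E\big[q_j\,(\sT\rho)^\T B_jX\big].
\]
Given $\kappa$, the two factors in each summand have covariance $\mathcal O(1)$ by Eq.~\eqref{eq:quad}. Their conditional means are $\langle B_j,\Omega_\kappa-\Omega\rangle$ and $\langle B_j,\sT\Cov(\rho,X|\kappa)\rangle$. By Eq.~\eqref{eq:visible} and the Cauchy--Schwarz inequality, the sum equals $\Lambda'+\mathcal O(K)$ up to an error whose mean absolute value over $F\in\mathcal A$ is $o(D)$.

It remains to compare $\Lambda'$ with $\Lambda^C_K$. Let $\lambda_j^C$ and $B_j^C$ be the leading eigenvalues and modes of $\Gamma_\kappa-\Gamma$. The second formula in Eq.~\eqref{eq:Lambda} gives
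\[
\Lambda_K\big(\hat F^\T(\Gamma_\kappa-\Gamma)\hat F\big)\ge\sum_{j\le K}\lambda_j^C\|\hat F^\T B^C_j\hat F\|_\HS^2 .
\]
The off-diagonal entries alone give $\E_F\|\hat F^\T B^C_j\hat F\|_\HS^2\ge N(N-1)/D^2$. The complement of $\mathcal A$ contributes at most $\E_F[\mathbf 1_{\mathcal A^c}\|\hat F\|^4]=o(1)$ to this expectation. Thus $\E_F[\mathbf 1_{\mathcal A}\Lambda']\ge c\Lambda^C_K-K-o(D)$. Since $\E[\xi\phi_\theta]\le\Delta_K\|\phi_\theta\|_{(K)}$, we conclude that
\begin{equation}\label{eq:lower2}
\big(\E_{F,\theta}[\mathbf 1_{\mathcal A}\Delta_K^2]\big)^{1/2}\ge c\,\Lambda_K^C/D-\mathcal O(K/D)-o(1).
\end{equation}

\subsection{Completion of the Proof}

Suppose (a) fails. Along a subsequence, either $K/D$ is bounded below, or $K/D\to0$ and $\Lambda^C_K/D$ is bounded below. Equation~\eqref{eq:lower1} or Eq.~\eqref{eq:lower2} then keeps the mean of $\Delta_K^2$ away from zero. Since $\Delta_K\le\|\xi\|_2\lesssim|\theta|$, there is $c_0>0$ such that $\Delta_K>c_0$ with probability at least $c_0$.

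On that event, choose $\phi$ with $\|\phi\|_{(K)}\le1$ and $\E[\xi\phi]\ge c_0$. By Eq.~\eqref{eq:pyth}, the student $\overline y+c_0\phi$ has error at most $\epsilon_g(\overline y)-c_0^2/2$, and its norm $\|\cdot\|_{(K)}$ is $\lesssim1+|\theta|$. For the linear teacher, $\epsilon_g(\overline y)-\epsilon_{\rm G}=\frac12(\theta^\T\Cov(\rho)\theta-\chi)\to0$ in probability. Hence (c) fails. \qed

\section{Discussion}\label{Discussion}

\subsection{Teachers Correlated with the Data}

Bae and Jeong observed numerically that some informative teachers remain well described by Gaussian theory~\cite{bae}. For the error floor, Theorem~\ref{thm:general} shows how much information is tolerable.

Let $\Theta$ have a law $Q$ that may depend on the data distribution, and let $H_0$ be its relative entropy with respect to the Gaussian law. An event of Gaussian probability at most $e^{-H}$ has $Q$-probability at most $(H_0+\log2)/H$. If $H_0=o(D)$ and $\eta_K\to0$, we may choose $1+H_0\ll H\ll D$. The floor then holds with $Q$-probability tending to one.

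The order $D$ cannot be improved. In the example of Theorem~\ref{thm:block}(iv) with $m=1$, the quantity $\Dw_1$ is at least a constant times the modulus of the first teacher weight. Conditioning that weight to exceed a constant costs relative entropy $\mathcal O(D)$.

\subsection{Training Time in Wide Networks}

The theorem also constrains networks with arbitrarily many units. Let $\phi=\sum_kv_k\,g(w_k\cdot X)$, with $g$ Lipschitz and $C^1$. Then $\|\nabla\phi\|_2\le\mathcal V(\phi)\lesssim\sum_k|v_k||w_k|$. For bounded blocks, Theorem~\ref{thm:general} with $K=1$ and $H=\log D$, together with Eq.~\eqref{eq:pyth}, gives with high probability
\begin{equation}
\epsilon_g(\phi)\ge\epsilon_{\rm G}-o(1)-c\sqrt{\frac{\log D}{D}}\sum_k|v_k||w_k| .
\end{equation}
Gradient flow on a nonnegative loss moves the parameters by a squared distance of at most $t$ times the initial loss. If the initial loss and parameter norm are $\mathcal O(1)$, then $\sum_k|v_k||w_k|\lesssim1+t$. The floor therefore persists at every width and sample size for $t=o(\sqrt{D/\log D})$.

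\subsection{Limitations}

The results concern the errors a network can reach. They do not establish the Gaussian ODEs for its trajectory, and they do not show that SGD finds the students of Section~\ref{Breakdown}.

The exact criterion is for effective width. For the number of first-layer units we prove sufficiency with noisy inputs, and sharpness in Theorem~\ref{thm:block}(iv) and Eq.~\eqref{eq:rate}. All the converse statements use the linear teacher. We do not treat purely discrete or heavy-tailed latent variables, unbounded block covariances, or growing blocks with a general generator that is not odd.

\section{Conclusion}

For the mixtures studied here, a network gains from higher cumulants only when it is large enough to resolve a positive fraction of the input coordinates, or a positive fraction of the latent covariance that varies between components. With a random sigmoidal generator, these two mechanisms account for every failure of the Gaussian floor, and the condition $K+\Lambda^C_K=o(D)$ is exact. For independent blocks, the worst-case threshold is the number of blocks $D/m$. Below the threshold, neither more data nor longer training takes the error under the Gaussian prediction. The time SGD needs to cross the floor above the threshold remains open.

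\appendix

\section{Block Mixtures}\label{app:block}

\subsection{Blocks of Bounded Size}

\begin{lemma}\label{lem:transport}
A block mixture is the image of a standard Gaussian vector under a map whose Lipschitz constant depends only on $m$ and $R$.
\end{lemma}

\begin{proof}
It suffices to treat one block. By appending a Gaussian coordinate if needed, assume its dimension is $s\ge2$. Write its density as $e^{-\Phi}$. The gradient $\nabla\Phi(x)$ is an average of the vectors $\Gamma_k^{-1}(x-m_k)$, where $m_k$ and $\Gamma_k$ are the component means and covariances. With constants depending on $m$ and $R$,
\[
|\Phi(0)|\le c,\qquad|\nabla\Phi(x)|\le c(1+|x|),\qquad x\cdot\nabla\Phi(x)\ge|x|^2/c-c .
\]

Use polar coordinates $x=r\omega$. The density $a(\omega)$ of the direction, relative to the uniform law, is Lipschitz and bounded above and below. Following Moser~\cite{moser}, solve $\nabla^2w=1-a$ on the sphere, where $\nabla^2$ is the Laplacian, and flow for unit time along $\nabla w/(1-t+ta)$. By Schauder estimates, this gives a Lipschitz map $\varphi$ that carries the uniform law to $a$.

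Let $\mathcal H(r,\omega)=-\log P(|x|>r\mid\omega)$. On bounded ranges of $r$, the conditional radial density is $\asymp r^{s-1}$ and its logarithm has bounded gradient in $\omega$. For large $r$, its logarithm has derivative $\asymp-r$ in $r$ and gradient $\mathcal O(r^2)$ in $\omega$. Integrating these estimates gives
\[
\mathcal H\asymp\min(r^s,r^2),\qquad r\,\partial_r\mathcal H\asymp\mathcal H,\qquad|\nabla_\omega\mathcal H|\lesssim\mathcal H .
\]
The corresponding function $\mathcal H_0$ of the standard Gaussian satisfies the same bounds.

Define $r(t,\omega)$ by $\mathcal H(r,\omega)=\mathcal H_0(t)$. Then $r\asymp t$, and implicit differentiation gives $\partial_tr\lesssim1$ and $|\nabla_\omega r|\lesssim t$. The map $t\omega\mapsto r(t,\varphi(\omega))\varphi(\omega)$ is therefore Lipschitz, and it carries the standard Gaussian law to the mixture.
\end{proof}

Composing with $\mathcal G$ proves Theorem~\ref{thm:block}(i).

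\subsection{Blocks of Arbitrary Size}

Let $\kappa$ list the component labels of the $n_b\asymp D/m$ blocks. Given $\kappa$, we have $C=m_\kappa+\Gamma_\kappa^{1/2}Z$. Since $\Cov(C)\preceq(R+R^2)I$, Assumption~\ref{ass} holds with constants independent of $m$.

Oddness gives $\E\,\mathcal G(\Gamma_\kappa^{1/2}Z)=0$ for each $\kappa$, so $|\E[X|\kappa]|\le L|m_\kappa|$. Hence $\E|\mu_\kappa|^2\lesssim n_b\asymp D/m$.

Let $x_\kappa$ and $x_{\kappa'}$ be generated from two labels with the same Gaussian vectors, and let $d$ denote Hamming distance. Using $\|\Cov(Y,Y')\|_\HS^2\le\|\Cov(Y)\|\,\E|Y'|^2$, we get
\[
\|\Sigma_\kappa-\Sigma_{\kappa'}\|_\HS^2\lesssim\E|x_\kappa-x_{\kappa'}|^2\lesssim m\,d(\kappa,\kappa').
\]
Fix orthonormal $B_1,\dots,B_K$, and let $Y=(\langle B_j,\Sigma_\kappa-\E\Sigma_\kappa\rangle)_{j\le K}$. Under a product measure on $n_b$ coordinates, the distance to a set of probability at least $1/2$ exceeds $t$ with probability at most $2e^{-t^2/(2n_b)}$. For a unit vector $w$, apply this to the two half-level sets of $w\cdot Y$ at a median $a$. It gives
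\[
P(|w\cdot Y-a|>s)\le4\exp\big(-cs^4/(m^2n_b)\big).
\]
Since $\E Y=0$, we have $|a|\lesssim(m^2n_b)^{1/4}$. A union bound over a $1/2$-net of at most $5^K$ unit vectors gives
\[
\E|Y|^2\lesssim m\sqrt{n_bK}\asymp D\sqrt{Km/D}.
\]
This proves (ii).

For (iii), every subsequence has a further subsequence on which $m$ is bounded or tends to infinity. Part (i) or (ii) then gives $\eta_{K+M}\le(M+1)\eta_K\to0$. Theorem~\ref{thm:general} and Eq.~\eqref{eq:pyth} give the lower bound on the error, and $\overline y$ attains it.

\subsection{Sharpness}

Let the $\ell$-th block be $C_\ell=s_\ell Z_\ell\in\R^m$, with independent $s_\ell^2$ uniform on $\{1/2,3/2\}$. Let $X=C+\sigma Z'$, so that $A=I/(1+\sigma^2)$. Split the teacher vector into blocks $\theta_\ell$.

The variables $a_\ell=\theta_\ell\cdot X_\ell/|\theta_\ell|$ are independent copies of the scalar $a=s_1Z+\sigma Z'$. Put
\[
h(a)=\E[s_1Z|a]-\frac{a}{1+\sigma^2}.
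\]
If $p$ is the density of $a$, then $\E[s_1Z|a]=a+\sigma^2(\log p)'(a)$. Since $p$ is not Gaussian, $\gamma=\E h(a)^2$ is positive, and it does not depend on $m$.

The student $\phi=\sum_{\ell\le K}|\theta_\ell|h(a_\ell)$ has width $K$ and satisfies $\E[\xi\phi]=\|\phi\|_2^2=\gamma\sum_{\ell\le K}|\theta_\ell|^2$. Thus $(\Dw_K)^2\ge\gamma\sum_{\ell\le K}|\theta_\ell|^2$, which has mean $\gamma Km/D$. This proves (iv).

\section{The Random Sigmoidal Generator}\label{app:layer}

\subsection{Nondegeneracy without Input Noise}

Let $\hat F_i$ be the columns of $\hat F$, and let $\mathsf G$ be the Gram matrix of the normalized columns. Define $\mathcal A$ by
\[
\|\hat F\|\le2\big(1+\sqrt{N/D}\big),\qquad\tfrac12\le|\hat F_i|\le2\ \text{ for all }i,\qquad\max_i\sum_{j\ne i}|\mathsf G_{ij}|^3\le\tfrac12 .
\]
Its probability tends to one, because $\max_{i\ne j}|\mathsf G_{ij}|\lesssim\sqrt{\log D/D}$ with high probability. On $\mathcal A$ the generator is $\mathcal O(1)$-Lipschitz. Only condition~\eqref{eq:nondeg} for $\sigma=0$ remains to be checked.

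Every component covariance dominates $I/R$, so we can write $C=C_0+Z/\sqrt R$ with $Z$ independent of $C_0$. Given $C_0$, expand $w\cdot X-u\cdot C$ in Hermite polynomials of $Z$. The term $u\cdot C$ contributes nothing in degrees $n\ge3$.

In degree $n$ the variance is $\sum_{i,j}w_i\alpha_{i,n}\mathsf G_{ij}^n\alpha_{j,n}w_j$. Here $\alpha_{i,n}$ is the normalized Hermite coefficient of the function $z\mapsto f(\hat F_i\cdot C_0+|\hat F_i|z/\sqrt R)$. By diagonal dominance, $(\mathsf G_{ij}^n)\succeq I/2$ for $n\ge3$. Hence
\[
\Var(w\cdot X-u\cdot C)\ge\frac12\sum_iw_i^2\,\E\sum_{n\ge3}\alpha_{i,n}^2 .
\]
The inner sum is positive because $f$ is not a polynomial, and it is continuous in $(\hat F_i\cdot C_0,|\hat F_i|)$. The variable $\hat F_i\cdot C_0$ has bounded second moment, so the expectation is bounded below. This proves Eq.~\eqref{eq:nondeg}.

\subsection{Proof of Lemma~\ref{lem:lin}}

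On $\mathcal A$, all matrices in the statement have bounded norm. It therefore suffices to show that each squared Hilbert--Schmidt error, divided by $D$, tends to zero in probability. The formulas are exact for linear functions. By bilinearity and transposition we may assume $b_k=0$.

Let $C,C'$ be independent copies given $\kappa$. Put
\[
s=|C|/\sqrt D,\qquad s'=|C'|/\sqrt D,\qquad q=C\cdot C'/D,\qquad t=q/(ss').
\]
Given $\kappa$, both vectors are centered Lipschitz images of Gaussian vectors. Hence $\E q^4\lesssim D^{-2}$. Moreover $s,s'\to1$ and $t\to0$ in probability.

Let $\mathcal K_k=\E_F[k(\hat F_1\cdot C)k(\hat F_1\cdot C')]$, and define $\mathcal K_l$ in the same way. Since $k$ and $l$ are odd and Lipschitz, Mehler's expansion gives
\[
|\mathcal K_l|\lesssim|q|,\qquad|\mathcal K_k|\lesssim|q|\big(|\E_Zk'(sZ)\,\E_Zk'(s'Z)|+t^2\big).
\]
The factor in parentheses is bounded and tends to zero in probability, because $\E k'(Z)=b_k=0$. Thus $\E\mathcal K_l^2\lesssim1/D$ and $\E\mathcal K_k^2=o(1/D)$. For $i\ne j$, independence of the columns of $F$ gives
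\[
\E_{F,\kappa}\big(\E[l(U_i)k(U_j)|\kappa]\big)^2=\E[\mathcal K_l\mathcal K_k]=o(1/D).
\]
The off-diagonal entries therefore contribute $o(D)$ in total. Taking $l$ to be the identity and averaging over the $i$-th column gives $\E_{F,\kappa}|\E[Ck(U_j)|\kappa]|^2=o(1)$. Summing over $j$ proves the first formula.

Averaged over $F$, the pair $(\hat F_1\cdot C,\hat F_1\cdot C')$ converges in law to two independent standard Gaussians, with bounded moments of every order. Hence $\E_{F,\kappa}(\E[p(U_1)|\kappa]-\E p(Z))^2\to0$ for every continuous $p$ of at most quadratic growth. This handles the diagonal entries and proves the last statement.

Finally, we pass from second moments to covariances. We have
\[
\E_{F,\kappa}|\E[k(U)|\kappa]|^2=N\,\E\mathcal K_k=o(\sqrt D).
\]
The same bound holds for $l$, since its linear part has conditional mean zero. The outer product of the two means therefore has squared Hilbert--Schmidt norm $o(D)$ in probability. \qed

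\end{document}
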